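# Max flows with rational capacities in almost-linear bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study flow problems whose data are arbitrary rational numbers, each with its own denominator. Time is counted in bit operations on a random access machine, and $N$ is the length of the input. We show how to find a minimum cut and the exact max flow value deterministically in $N^{1+o(1)}$ time. Clearing denominators and applying the fastest integer algorithms takes quadratic time, even when every numerator and denominator fits in a machine word. Our bound extends to optimal potentials for the min cost flow problem with polynomially bounded integer costs.

When the costs are also arbitrary rationals, we solve the min cost flow problem in $N^{3/2+o(1)}$ time, with high probability. Throughout, we assume that an optimal solution exists. An optimal flow may be quadratically longer than the input, so we output it as a basic solution, that is, a forest together with a list of saturated arcs. Finding the basic solution uses randomization in both cases.

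## 1 Introduction

The max flow problem and the min cost flow problem are basic problems of combinatorial optimization; see [1] for their history and applications. Algorithms for them come with two kinds of guarantee. A weakly polynomial bound depends on the length of the data after they have been made integral. A strongly polynomial bound counts arithmetic operations and ignores the length of the operands. Neither kind of bound tells us whether a rational instance can be solved in about the time that it takes to read it.

Consider a network with $n$ nodes and $m$ arcs whose description has $N$ bits. Orlin [12] showed that $O(nm)$ operations suffice for the max flow problem, and Dadush et al. [6] improved this for structured networks. For integer capacities at most $U$, Chen et al. [5] and van den Brand et al. [3] obtained $m^{1+o(1)}\log U$ time. Wice [15] recently obtained near-linear expected time for polynomially bounded integer data.

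A sum of $m$ short fractions can have $\Theta(N)$ bits. Hence both $\log U$ and the cost of a single exact operation can be of order $N$. The best resulting bound for the max flow problem is $m^{1+o(1)}N$, and even a linear number of exact operations would not improve on it. Karczmarz, Nadara and Sokołowski [8] overcame this difficulty for shortest paths with short nonnegative rational lengths. We know of no earlier subquadratic bound for flows.

**Our contribution.** We count bit operations on a random access machine, and we assume that the instance has an optimal solution. Capacities and demands are arbitrary rationals, and capacities may be infinite. We prove the following.

1. A minimum cut and the exact max flow value can be found deterministically in $N^{1+o(1)}$ time. So can optimal potentials for a min cost flow problem with integer costs of absolute value $N^{O(1)}$. An optimal basic solution can be found in the same time, with high probability.
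2. For arbitrary rational costs, an optimal basic solution and its exact cost can be found in $N^{3/2+o(1)}$ time, with high probability.

The first bound is optimal up to the $N^{o(1)}$ factor. We do not reach almost-linear time in the second case.

Some succinct form of output is necessary. Take a path of $n$ nodes and infinite-capacity arcs that ends at the sink, and join the source to its $i$-th node by an arc of capacity $1/p_i$, where $p_i$ is the $i$-th prime. The input has $O(n\log n)$ bits, and the unique max flow has $\Omega(n^2)$ bits.

Our starting point is Orlin's observation [11, 12] that, once abundant arcs are contracted, few nodes are critical in each scaling phase. We combine it with an arithmetic fact. A set of nodes can have a nonzero imbalance below $2^{-j}$ only if it accounts for $j$ bits of the input. So when $j$ bits of precision are needed, they are needed for only $N/j$ numbers. Gap bounds of this kind also underlie [8].

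To benefit, a phase must take amortized time proportional to its number of critical nodes. The transitive closure used in [6, 12] is too slow for this. We instead keep one vector of barrier weights through all phases, and contract an arc when its weight becomes large. Chen et al. [4] used that contraction rule to maintain strongly connected components, and we use their data structure together with one of Kyng, Meierhans and Probst Gutenberg [9]. Our main technical step is a recursive procedure that moves the weights in the direction of a demand with many critical nodes.

Section 2 gives notation. Section 3 describes the phases and the precision that they need. Sections 4 and 5 describe the weights and the recursive procedure. Section 6 proves the first result, and Section 7 proves the second. The data structures are in Appendix B.

## 2 Notation, definitions, and basic lemmas

The *size* of a fraction is one plus the number of bits in its numerator and denominator. The input length $N$ is $n+m$ plus the sizes of all the data. We assume that $N$ exceeds a suitable constant. The notation $\widetilde O$ hides powers of $\log N$, and "with high probability" means with probability at least $1-1/N$.

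**Lemma 1.** (Gap lemma). *Let $z$ be a signed sum of fractions of total size $\sigma$. Then $z=0$ or $2^{-\sigma}\le |z|\le 2^{\sigma}$. Moreover, $z$ can be computed exactly in $\widetilde O(\sigma)$ time.*

*Proof.* The upper bound is immediate, and the product of the denominators is at most $2^\sigma$. To compute $z$, add along a balanced binary tree, using fast multiplication. □

In the min cost flow problem, each node $v$ has a demand $b_v$ (its required net inflow), and each arc $e$ has a capacity $u_e$ and a cost $c_e$. A *basic solution* consists of a forest and a label, empty or saturated, for each arc outside it. The flow on a forest arc is a signed sum of input numbers, so Lemma 1 recovers it in $\widetilde O(N)$ time.

We remove the capacities in the usual way. An arc $e=(i,j)$ of finite capacity is replaced by a node $w$ with demand $u_e$, an arc $(i,w)$ of cost $c_e$, and an arc $(j,w)$ of cost 0. We subtract $u_e$ from $b_j$. Each demand is stored as an unevaluated list of signed input numbers. The result is a *transshipment problem*, and a feasible flow supported on a forest corresponds to a basic solution of the original problem. We enlarge $N$ by a constant factor so that it bounds the total size of the data and the numbers of nodes and arcs, including the root arcs below.

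Given node potentials $y$, the *slack* of $e=(i,j)$ is $s_e=c_e+y_i-y_j$. The arc is *tight* if $s_e=0$. Potentials are *optimal* if they maximize $b\cdot y$ subject to $s\ge0$.

Until Section 7, the costs are integers of absolute value $N^{O(1)}$. Fix a node $v_0$, and add *root arcs* $(v_0,v)$ and $(v,v_0)$ for all other $v$, each of cost $C=1+N\max_e|c_e|$. Shortest path potentials in an optimal residual network give these arcs positive slack. Hence no optimal flow uses them, and optimal potentials of the enlarged problem are optimal for the original. Whenever $s\ge 0$, we now have $s_e\le 3C$ for all $e$.

An arc is *permanently tight* if it is tight for all optimal potentials. By strict complementarity, these are exactly the arcs used by some optimal flow. For each other arc, choose integral optimal potentials for which it is not tight, and let $y^*$ be the average of these choices. (If there is no other arc, take any optimal potentials.) The slacks of $y^*$ satisfy

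$$s^*_e=0 \text{ if $e$ is permanently tight},\qquad 1/N\le s^*_e\le 3C \text{ otherwise.}$$

We use $y^*$ and an optimal flow $x^*$ only in the analysis.

The next lemma is the isolation argument of Mulmuley, Vazirani and Vazirani [10].

**Lemma 2.** (Isolation lemma). *Give the arcs of a feasible transshipment problem independent uniform costs from $\{1,\dots,N^3\}$. The optimal flow is unique with probability at least $1-N^{-2}$.*

*Proof.* Distinct vertices of the feasible polyhedron have distinct supports. So if the optimum is not unique, some arc $e$ is empty in one optimal flow and used in another. Fix the other costs. If some optimal flow leaves $e$ empty, then all optimal flows do so for every larger $c_e$. Thus at most one value of $c_e$ is bad. □

## 3 Improvement phases and their precision

The algorithm declares more and more arcs *abundant*; the remaining arcs are *ordinary*. A *component* is a connected component of the abundant arcs, with directions ignored. For a component $K$ and a node vector $d$, we write $d(K)=\sum_{v\in K}d_v$. The goal is to make $b(K)=0$ for every component.

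Let $U=N^c$, for a sufficiently large constant $c$. Each phase calls the procedure in the following theorem, which we prove in Section 6.

**Theorem 1.** *There is a deterministic procedure improve$(d)$ with the following properties. Its input is an integer vector $d$ with $k\ge1$ nonzero entries, each $O(NU)$ in absolute value, that sum to zero. For some $\tau>0$, the input must satisfy*

$$\sum_K |d(K)-\tau b(K)|\le 4N. \tag{1}$$

*The procedure declares only permanently tight arcs abundant. On return, $|d(K)|\le 2N^3\sqrt U$ for every component $K$. Any sequence of calls whose values of $k$ sum to $O(N\log N)$ takes $N^{1+o(1)}$ time in total.*

We group the phases into *epochs*. Exact arithmetic is used only at the start of an epoch. Within an epoch, each component has a rounded imbalance $\hat b(K)$, and these are added when components merge. Let $j_0=\lceil\log_2(4NU)\rceil$.

**Procedure** *balance*;

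01. **while** some component has $b(K)\neq0$ **do**
02. &emsp;let $\ell$ be the least integer with $\max_K|b(K)|\le2^{\ell}$, and let $j:=\max\{j_0,\lfloor|\ell|/4\rfloor\}$
03. &emsp;let $\gamma$ be the largest power of 2 that is at most $2^{\ell-j}/(NU)$
04. &emsp;round each $b(K)$ toward zero to a multiple $\hat b(K)$ of $\gamma$
05. &emsp;**while** $\Delta:=\max_K|\hat b(K)|$ is at least $2^{\ell-j}$ **do**
06. &emsp;&emsp;call $K$ *critical* if $|\hat b(K)|\ge\Delta/U$
07. &emsp;&emsp;at one node of each critical $K$, let $d$ be $U\hat b(K)/\Delta$ rounded toward zero; elsewhere $d:=0$
08. &emsp;&emsp;adjust one of these entries so that $d$ sums to zero
09. &emsp;&emsp;*improve*$(d)$

**Lemma 3.** (Precision lemma). *Every call in Step 9 satisfies (1). The total number of critical components over all phases is $O(N\log N)$. Apart from Step 9, the procedure takes $\widetilde O(N)$ time.*

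*Proof.* Let $\tau=U/\Delta$. Throughout an epoch, $\sum_K|\hat b(K)-b(K)|\le N\gamma\le1/\tau$. So the left side of (1) is at most $N+1$ before Step 8, and at most $2N+2$ after it. After Step 9,

$$\tau|\hat b(K)|\le 2N^3\sqrt U+4N+1\le U^{2/3}$$

for all $K$. Thus each phase divides $\Delta$ by at least $U^{1/3}$.

Suppose that $\nu$ components have $\hat b(K)\ne0$ at the start of an epoch. We regard such a component as keeping its identity when it absorbs a component with $\hat b=0$. Then at most $2\nu$ components with $\hat b\neq0$ ever exist in the epoch. Four phases after one of them first becomes critical, $\Delta$ is smaller than its imbalance, so it no longer exists. The epoch therefore has at most $8\nu$ critical components over all of its phases.

We next show that $\nu j=\widetilde O(N)$. This is clear if $j=j_0$. Otherwise $|\ell|\ge4j$. Suppose that $\hat b(K)\neq0$. If $\ell>0$, then $|b(K)|\ge\gamma\ge2^{\ell-2j}\ge2^{2j}$. If $\ell<0$, then $0<|b(K)|\le2^{-4j}$. In both cases, Lemma 1 shows that the lists of the nodes in $K$ have total size at least $2j$. Hence $\nu\le N/(2j)$.

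The exact imbalances take $\widetilde O(N)$ time by Lemma 1, and comparing bit lengths shows which of them round to zero. Each of the other values $\hat b(K)/\gamma$ is an integer with $O(j)$ bits, and we keep these integers in a heap. The epoch makes $O(\nu)$ heap operations and arithmetic operations on them. Other merges need only a union-find structure. So an epoch takes $\widetilde O(N+\nu j)=\widetilde O(N)$ time.

Finally, an epoch lowers $\ell$ by at least $j-1\ge\max\{1,|\ell|/8\}$, and $|\ell|\le N$ by Lemma 1. There are thus $O(\log N)$ epochs. □

## 4 Weights and abundant arcs

Each arc has a *weight* $\varphi_e>0$, which persists from phase to phase. Initially $\varphi_e=\varphi_{\min}=1/(100C)$. When the weight of an arc reaches about $\Theta=N^3$, the arc is declared abundant, and its weight is set to $2\Theta$ for good. The weights need not satisfy any conservation constraint. Our potential function is

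$$\Psi=\sum_e\,(s^*_e\varphi_e-\ln\varphi_e).$$

A signed arc vector $h$ *routes* $d$ if its net inflow into every component $K$ is $d(K)$. This property survives the merging of components. The *length* of $h$ is $\|h\|=\sum|h_e|/\varphi_e$, summed over the ordinary arcs. Let $\mathrm{opt}(d)$ be the least length of a vector that routes $d$. The *movement* of a sequence of steps is the sum, over the steps and the arcs, of the absolute change in $\ln\varphi_e$.

Let $\alpha=N^{o(1)}$ be the loss factor from Appendix B, increased if necessary so that $\alpha\ge\log^2N$. Set

$$H=\Big\lceil\sqrt{\log N/\log\alpha}\,\Big\rceil,\quad A=\alpha^{4H+1},\quad \kappa=A^{-4},\quad \varepsilon=\kappa^2,\quad Q=(2\alpha N/\varepsilon)^{1/H}.$$

The numbers $A$, $1/\kappa$, $1/\varepsilon$ and $Q$ are all $N^{o(1)}$.

The weights are *centered* if there are potentials whose slacks satisfy $s_e=0$ on abundant arcs and $|s_e\varphi_e-1|\le\kappa$ on ordinary arcs. Suppose that all abundant arcs are permanently tight. Then these potentials differ from $y^*$ by a constant on each component. Therefore

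$$(s-s^*)\cdot h=0\quad\text{whenever $h$ routes } 0. \tag{2}$$

Appendix B proves the following lemma.

**Lemma 4.** (Operations lemma). *As long as all abundant arcs are permanently tight, the following operations are available after $N^{1+o(1)}$ preprocessing time. The time bounds are amortized, and $k$ is the number of nonzero entries of $d$.*

1. *center makes the weights centered. Each of its steps decreases $\Psi$, and either adds to $\varphi$ a vector that routes 0 or declares an arc abundant. If the total decrease so far is $D$, the movement is at most $(\alpha/\kappa)D$ and the time is $N^{o(1)}(1+D)$.*
2. *estimate$(d)$ returns $R$ with $\mathrm{opt}(d)\le R\le\alpha\,\mathrm{opt}(d)$, in $N^{o(1)}(1+k)$ time. It is homogeneous in $d$.*
3. *push$(d,L)$ requires centered weights, estimate$(d)\le L$, and $k\le\alpha QL/\varepsilon$. It adds to $\varphi$ a vector $g$ with $|g_e|\le\varepsilon\varphi_e$ and $\|g\|\le\alpha L$. It returns a demand $d'$ with at most $\alpha L/\varepsilon$ nonzero entries, such that $g$ routes $d-d'$ and $\mathrm{opt}(d')\le\alpha L$. The time is $N^{o(1)}(1+L)$.*

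*All weights stay in $[\varphi_{\min}/2,\,2\Theta]$. An arc is declared abundant only if its weight is at least $\Theta/2$. After center, ordinary arcs have weight at most $1.2\,\Theta$.*

## 5 Moving a demand with many critical nodes

Adding a small multiple of $x^*$ to $\varphi$ decreases $\Psi$, because $s^*\cdot x^*=0$. We do not know $x^*$, but we know its demand, and by (2) any short vector with that demand does about as well. The difficulty is the step size. Computing a routing takes time proportional to $k$, and a single overloaded arc may limit the gain to a constant.

We therefore apply only the part of the routing that is small on every arc. What is left is a demand on the endpoints of the overloaded arcs, and we move it recursively in smaller pieces. We run *center* once before the first phase. In a call to *improve* with $k$ nonzero entries, let $L_i=k/Q^i$.

**Procedure** *improve*$(d)$;

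01. **while** $R:=$ *estimate*$(d)$ exceeds $\sqrt U$ **do** *move*$((k/R)\,d,\,0)$

**Procedure** *move*$(d,i)$;

01. $d':=$ *push*$(d,L_i)$
02. *center*
03. **if** $d'=0$ **then return**
04. $\mathit{rest}:=1$
05. **while** $\mathit{rest}>0$ **do**
06. &emsp;$\theta:=\min\{\mathit{rest},\ L_{i+1}/\mathit{estimate}(d')\}$
07. &emsp;*move*$(\theta d',\,i+1)$
08. &emsp;$\mathit{rest}:=\mathit{rest}-\theta$

In Step 6, division by zero gives $\infty$. The requirements of *push* hold in every call. A call with $\alpha L_i<\varepsilon$ has $d'=0$. So the depth is at most $H$, and every call has $L_i\ge\varepsilon/(\alpha Q)$.

A *round* is one call *move*$(\cdot,0)$ together with its descendants. In the rest of this section we fix a round and stop it after an arbitrary step. We assume that all arcs declared abundant up to that step are permanently tight. All sums and maxima refer to the executed part of the round.

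**The tree of calls.** Let $\rho$ be the root call. A call is a *leaf* if it has $d'=0$. Write $a<\pi$ if $a$ is a proper ancestor of $\pi$. For $a\le\pi$, let $\theta(a,\pi)$ be the product of the fractions $\theta$ on the path from $a$ down to $\pi$. For fixed $a$, these products sum to at most 1 at each depth. Let $g_a$ be the vector pushed by call $a$.

A *moment* is the start or the end of a call. The weights are centered at every moment $t$, and we write $\varphi^t$, $s^t$ and $\|\cdot\|_t$ for the weights, slacks and length at that time. A call used as an index refers to its start.

Let $\delta=k/R\le N/\sqrt U$. By (1), the demand of $\rho$ is routed by a vector $h$ that equals $\delta\tau x^*$ plus a correction of total absolute value at most $4N\delta$ on root arcs. We have $x^*\ge0$ and $s^*\cdot x^*=0$, and $U$ is large. So at every moment

$$(s^t-s^*)\cdot h\ge\tfrac12\|h\|_t-\kappa. \tag{3}$$

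By induction on the depth, the demand of a call $\pi$ is routed by

$$h_\pi=\theta(\rho,\pi)\,h-\sum_{a<\pi}\theta(a,\pi)\,g_a. \tag{4}$$

A call pushes all of $g_a$ at once, whereas its children move $d'$ gradually. We correct the potential for this lag. Once $a$ has pushed, let $u_a=1-\sum_\lambda\theta(a,\lambda)$, summed over the leaves $\lambda\ge a$ that have pushed. Before that, let $u_a=0$. Note that $u_a=0$ again when $a$ ends. Define

$$\widetilde\Psi=\Psi-\sum_a u_a\,(s^*-s^a)\cdot g_a .$$

Thus $\widetilde\Psi=\Psi$ between rounds. Let $V^+$ and $V^-$ be the total increase and the total decrease of $\widetilde\Psi$ over the steps of the round. Let $M$ be the movement, and let $P=\sum_a\|g_a\|_a$. Each step of *center* decreases $\widetilde\Psi$ and $\Psi$ by the same amount. Hence

$$M\le2P+(\alpha/\kappa)V^-. \tag{5}$$

For a call $a$, define the following maxima over the moments $t$ from its start to its end:

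$$X_a=\max_t\sum_e|\varphi^a_e/\varphi^t_e-1|,\qquad E_a=\max_t|(s^t-s^a)\cdot g_a|.$$

Let $X=\sum_aX_a$ and $E=\sum_aE_a$.

**Lemma 5.** (Drift lemma). *At every moment $t$ of a call $a$, $\|g_a\|_t\le\|g_a\|_a+\varepsilon X_a$. Moreover,*

$$E\le2\kappa P+4\varepsilon X,\qquad V^+\le E+2\kappa P+\kappa. \tag{6}$$

*Proof.* Let $r_e=\varphi^a_e/\varphi^t_e$. The first claim follows from $|(g_a)_e|\le\varepsilon\varphi^a_e$. For an arc that is ordinary at the start of $a$,

$$|s^t_e-s^a_e|\,\varphi_e^a\le2\kappa+4|r_e-1|.$$

Indeed, this follows from centrality if $e$ is still ordinary at $t$. Otherwise $s^t_e=0$ and $r_e\le0.6$. Multiplying by $|(g_a)_e|/\varphi^a_e$ and summing gives the bound on $E$.

Only a push can increase $\widetilde\Psi$. The push of $a$ increases $\Psi$ by at most $(s^*-s^a)\cdot g_a+2\kappa\|g_a\|_a$. If $a$ is not a leaf, then $u_a$ becomes 1 and cancels the first term. For a leaf $\lambda$, the vector $g_\lambda-h_\lambda$ routes 0, and each $u_a$ with $a<\lambda$ drops by $\theta(a,\lambda)$. By (2) and (4), the increase in $\widetilde\Psi$ is at most

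$$-\theta(\rho,\lambda)\,(s^\lambda-s^*)\cdot h+\sum_{a<\lambda}\theta(a,\lambda)\,(s^\lambda-s^a)\cdot g_a+2\kappa\|g_\lambda\|_\lambda .$$

Now sum over all pushes and use (3). □

The next lemma says that the weights cannot drift far, and $h$ cannot remain long, unless the potential falls. Let $V^-_\pi$ and $M_\pi$ be the parts of $V^-$ and $M$ that occur during $\pi$. Put

$$S_\pi=V^-_\pi+\kappa M_\pi+\kappa\,\theta(\rho,\pi)+\sum_{a<\pi}\theta(a,\pi)E_a+\sum_{a\ge\pi}E_a,\qquad S=\sum_\pi S_\pi .$$

Summing one depth at a time gives

$$S\le(H+1)(V^-+\kappa M+\kappa+E). \tag{7}$$

**Lemma 6.** (Convexity lemma). *For every call $\pi$, $X_\pi\le2S_\pi+M_\pi$. If $\pi$ ends at moment $t$, then $\theta(\rho,\pi)\|h\|_t\le2S_\pi$.*

*Proof.* Let $t$ be a moment of $\pi$, and let $r_e=\varphi^\pi_e/\varphi^t_e$. Let $g$ be the sum of the vectors pushed between the start of $\pi$ and $t$. Since $\varphi^t-\varphi^\pi-g$ routes 0, equation (2) gives

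$$\Psi^\pi-\Psi^t=(s^t-s^*)\cdot g+\sum_e\big[s^t_e\varphi^t_e(r_e-1)-\ln r_e\big]. \tag{8}$$

Let $D=\sum_e(r_e-1-\ln r_e)\ge0$. From $|r-1|\le(r-1-\ln r)+|\ln r|$, we get

$$\sum_e|r_e-1|\le D+M_\pi .$$

The term of an ordinary arc in (8) is at least $r_e-1-\ln r_e-\kappa|r_e-1|$. The same is true of an abundant arc, because it has $s^t_e=0$ and $r_e\le1$. So the last sum in (8) is at least $D/2-\kappa M_\pi$.

Let $f$ be the sum of $\theta(\rho,\lambda)$ over the leaves that push in this interval. Let $u'_a$ be the change in $u_a$ over the interval. For each such leaf, (4) shows that $\sum_{a\le\lambda}\theta(a,\lambda)g_a-\theta(\rho,\lambda)h$ routes 0. Adding these vectors, we see that $g-fh-\sum_au'_ag_a$ routes 0. Substituting in (8) and using the definition of $\widetilde\Psi$, we obtain

$$\widetilde\Psi^\pi-\widetilde\Psi^t\ \ge\ f\,(s^t-s^*)\cdot h+\sum_au'_a\,(s^t-s^a)\cdot g_a+D/2-\kappa M_\pi .$$

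The left side is at most $V^-_\pi$. If $u'_a\ne0$, then $t$ is a moment of $a$, and either $a<\pi$ and $|u'_a|\le\theta(a,\pi)$, or $a\ge\pi$ and $|u'_a|\le1$. Also $f\le\theta(\rho,\pi)$, with equality at the end of $\pi$. By (3), $D/2+f\|h\|_t/2\le S_\pi$. Both claims follow. □

**Lemma 7.** (Counting lemma). *Let $W$ be the sum of $L_i$ over all calls, where $i$ is the depth of the call. Then $P\le\alpha W\le A(k+S+\varepsilon X)$.*

*Proof.* The first inequality is part of Lemma 4. Let $W_i$ be the contribution of depth $i$ to $W$, and let $W_{<i}=W_0+\dots+W_{i-1}$.

A child is *full* if the second term attains the minimum in Step 6. Every child but the last is full. A full child $\pi$ is *charged* if it has a preceding sibling $\pi'$, and its fraction is at most twice that of $\pi'$. The start of $\pi$ is the end of $\pi'$. So by (4) and Lemmas 5 and 6, a charged child at depth $i$ satisfies

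$$L_i\le\alpha\|h_\pi\|_\pi\le\alpha\Big(4S_{\pi'}+\sum_{a<\pi}\theta(a,\pi)\big(\|g_a\|_a+\varepsilon X_a\big)\Big).$$

The charged children at depth $i$ thus contribute at most $\alpha(4S+\alpha W_{<i}+\varepsilon X)$ to $W_i$.

The weights lie in a polynomial range, and $\mathrm{opt}(d')\le\alpha L_{i-1}$ when $d'$ is created. So the fraction of a full child is at least $N^{-O(1)}$. An uncharged full child, other than a first child, doubles the fraction. Hence at most $O(\log N)$ consecutive siblings are uncharged, and

$$W_i\le O(\log N)\big(W_{i-1}+\alpha(4S+\alpha W_{<i}+\varepsilon X)\big)\le(\alpha^4-1)(S+\varepsilon X+W_{<i}).$$

Since $W_0=k$, induction gives $W\le\alpha^{4H}(k+S+\varepsilon X)$. □

**Lemma 8.** (Round lemma). *We have $V^+\le V^-/2+k/A^2$, and the time spent is $N^{o(1)}(k+V^-)$. If the round is complete and $V^-\le k/A$, then the next value of $R$ in improve is at most half of the previous one.*

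*Proof.* Let $T=\alpha V^-+\kappa P+\kappa$. By (5), $\kappa M\le2T$. By (6) and (7), $S=O(H)(T+\varepsilon X)$. By Lemma 6 and $\varepsilon=\kappa^2$,

$$\varepsilon X\le2\varepsilon S+(H+1)\varepsilon M=O(\varepsilon H)(T+\varepsilon X)+O(\kappa H)\,T .$$

It follows that $\varepsilon X=O(\kappa H)T$ and $S=O(H)T$. Lemma 7 now gives

$$\kappa P\le\kappa Ak+O(\kappa AH)\,T .$$

Since $\kappa A=A^{-3}$, we conclude that $T=O(\alpha V^-+k/A^3)$. Then (6) yields

$$V^+=O(k/A^3)+O(H/A^3)\,T\le V^-/2+k/A^2 .$$

We also obtain $S\le\alpha^3V^-+k/A^2$ and $W=N^{o(1)}(k+V^-)$. A call at depth $i$ takes $N^{o(1)}L_i$ time, including the estimate that precedes it and excluding its centering steps and its children. This proves the time bound.

At the end of the round, $\|h\|\le2S$ by Lemma 6. So the new estimate $R'$ satisfies $\delta R'\le2\alpha S$. If $V^-\le k/A$, this is at most $k/2=\delta R/2$. □

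## 6 Max flows in $N^{1+o(1)}$ time

*Proof of Theorem 1.* Consider the execution up to any step before which all abundant arcs are permanently tight. Let $V$ be the sum of $V^-$ over the rounds so far.

Call a round *productive* if $V^->k/A$. Since $\sqrt U<R\le N^{O(1)}$, Lemma 8 shows that a call to *improve* has at most $O(\log N)$ consecutive unproductive rounds. The terms $k/A^2$ of a productive round and of the unproductive rounds that follow it add up to at most a quarter of its $V^-$. The terms of the rounds before the first productive one add up to at most $k$. Initially $\Psi=O(N\log N)$, and the values of $k$ sum to $O(N\log N)$. Therefore

$$\widetilde\Psi\le O(N\log N)-V/4. \tag{9}$$

Let $G$ be the largest value of $s^*\cdot\varphi$ so far. At most $H+1$ of the numbers $u_a$ are nonzero at a time, and $|(g_a)_e|\le\varepsilon\varphi_e^a$. Hence

$$|\Psi-\widetilde\Psi|\le(H+1)\varepsilon(G+2N).$$

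Also $s^*\cdot\varphi\le\Psi+N\ln(2\Theta)$. Together with (9), this gives $G=O(N\log N)$.

An arc that is not permanently tight has $s^*_e\ge1/N$. Its weight is thus $O(N^2\log N)<\Theta/2$, and it cannot be the next arc to be declared abundant. By induction, all abundant arcs are permanently tight.

Since $\Psi\ge-N\ln(2\Theta)$, inequality (9) also gives $V=O(N\log N)$. The same bounds on $\Psi$ cover the initial call to *center*. The sum of $k$ over all rounds is $O(\log N)(N\log N+AV)$. By Lemma 8, the total time is $N^{1+o(1)}$.

When *improve* returns, $\mathrm{opt}(d)\le\sqrt U$. Any vector that routes $d$ carries $|d(K)|$ units across the boundary of $K$, on arcs of weight at most $2\Theta$. So $|d(K)|\le2\Theta\sqrt U$. □

**Theorem 2.** *Suppose that a min cost flow problem has rational demands, rational or infinite capacities, integer costs of absolute value $N^{O(1)}$, and an optimal solution. Then integral optimal potentials can be found deterministically in $N^{1+o(1)}$ time. An optimal basic solution can be found in the same time, with high probability. In particular, if the max flow value is finite, then this value and a minimum cut can be found deterministically in $N^{1+o(1)}$ time.*

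*Proof.* Run *balance*. By Theorem 1 and Lemma 3, it takes $N^{1+o(1)}$ time and ends with $b(K)=0$ for all components. Next, compute integral potentials $y$ with nonnegative slacks that are tight on the abundant arcs. This is a shortest path problem with small integer lengths, which is solved by [3]. It has no negative cycle, because $y^*$ is a solution. Since $y-y^*$ is constant on components, $b\cdot y=b\cdot y^*$, and $y$ is optimal.

To find a flow, keep only the tight arcs that are not root arcs. Every feasible flow on them is optimal. Give them random costs as in Lemma 2, and run *balance* again. Suppose that the new optimal flow $x$ is unique. Its support is then a forest, and this forest contains the abundant arcs. Each component has total demand zero, so some signed flow on the abundant arcs meets the demands. It differs from $x$ by a circulation on a forest, and so equals $x$. The abundant arcs thus give the basic solution.

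For the max flow problem, give all arcs cost 0, and add an infinite-capacity arc of cost $-1$ from the sink to the source. Optimal potentials are larger at the sink than at the source. Consider the nodes whose potential is at most that of the source. By complementary slackness, an optimal flow saturates the original arcs that leave this set and does not use those that enter it. So the set is a minimum cut, and Lemma 1 computes its capacity. □

If exact arithmetic is charged at unit cost, one epoch with $\hat b=b$ suffices, and $N$ may be replaced by $O(n+m)$. The same procedure then finds a minimum cut for real capacities in $(n+m)^{1+o(1)}$ operations.

## 7 An $N^{3/2+o(1)}$ algorithm when the costs are rational

We now allow arbitrary rational costs, and work with the transshipment problem without root arcs. We maintain a set $F$ of arcs that contains the support of every optimal flow. As in Tardos's algorithm [14], a phase rounds the costs, solves the rounded problem, and deletes arcs of large slack. We show that a phase takes $N^{1+o(1)}$ time regardless of its scale, and that there are only $\widetilde O(\sqrt N)$ phases.

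In this section, a cycle may traverse arcs in either direction, and backward arcs contribute the negative of their cost. Let $\mu(F)$ be the largest absolute cost of a simple cycle in $F$.

**Lemma 9.** (Cost phase lemma). *In $N^{1+o(1)}$ time, and with error probability at most $N^{-3}$, we can either determine that $\mu(F)=0$, or replace $F$ by a subset $F'$ that still supports every optimal flow and has $\mu(F')\le\mu(F)/(2N^2)$.*

*Proof.* Choose a spanning forest of $F$, and let $\Lambda\le\mu(F)$ be the largest absolute cost of a fundamental cycle. Add up the fundamental cycles with independent random signs. The result is a circulation with integer entries of absolute value at most $N$, and it can be computed in near-linear time. By Lemma 1, so can its exact cost.

The absolute value of this cost is at most $N\Lambda$. It is at least $\Lambda$ with probability at least $1/2$, as one sees by fixing all signs but that of the largest term. So $O(\log N)$ trials either show that $\Lambda=0$, in which case $\mu(F)=0$, or give a power of two $\Delta$ with $\Lambda\le\Delta\le2N\Lambda$.

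Let $\gamma$ be the largest power of two that is at most $\Delta/(4N^5)$, and let $\tilde c_e=\lceil c_e/\gamma\rceil$. These integers may be long. However, their reduced costs with respect to the forest are at most $8N^5+N$ in absolute value. It is therefore enough to compute $\tilde c_e$ and the reduced costs modulo a number of order $N^5$. We have $|\log_2\gamma|=O(N)$, so modular exponentiation gives each residue in time near-linear in the size of $c_e$.

Rounding up creates no negative directed cycle. Apply Theorem 2 to the reduced costs, and let $\tilde s$ be the resulting slacks. Let $F'=\{e\in F:\tilde s_e<N\}$.

Suppose that an optimal flow $x$ for $c$ uses a deleted arc $e$, and let $\tilde x$ be optimal for $\tilde c$. A conformal decomposition of $x-\tilde x$ contains a simple cycle on which $e$ is a forward arc. Its backward arcs carry flow in $\tilde x$, and so have $\tilde s=0$. Its cost under $\tilde c$ is thus at least $N$, and its cost under $c$ is positive. Subtracting a small multiple of the cycle improves $x$, which is a contradiction.

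Finally, each simple cycle in $F'$ has absolute cost at most $N^2\gamma\le\Lambda/(2N^2)$. □

**Lemma 10.** (Rank lemma). *Suppose that $Y\subseteq F$ and $\mu(F\setminus Y)\le\xi$. Then at most $|Y|$ of the remaining phases start with $\mu>4N^2\xi$.*

*Proof.* Project the space of circulations on the current arc set onto the coordinates in $Y$. The projection has dimension at most $|Y|$, and it can only shrink. Suppose that a phase from $F_1$ to $F_2$ leaves it unchanged. Let $z$ be a cycle in $F_1$ of absolute cost $\mu(F_1)$. Some circulation $z'$ on $F_2$ agrees with $z$ on $Y$. We may take the rest of $z'$ to lie on a spanning forest of $F_2\setminus Y$, and then its entries are at most $N$ in absolute value.

The circulation $z-z'$ lies on $F\setminus Y$. Expanding $z'$ and $z-z'$ in fundamental cycles gives $\mu(F_1)\le N^2\mu(F_2)+2N^2\xi$. By Lemma 9, $\mu(F_1)\le4N^2\xi$. □

**Theorem 3.** *Suppose that a min cost flow problem has rational demands and costs, rational or infinite capacities, and an optimal solution. Then an optimal basic solution and its exact cost can be found in $N^{3/2+o(1)}$ time, with high probability.*

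*Proof.* Start with all arcs, and apply Lemma 9 until $\mu(F)=0$. Let $j=\lceil\sqrt N\rceil$. We count the phases in three ranges.

First, let $Y$ consist of the arcs whose cost has size greater than $j$. Then $|Y|\le\sqrt N$, and Lemma 10 applies with $\xi=N2^j$. So $\mu\le4N^32^j$ after at most $\sqrt N$ phases.

Second, each phase at least halves $\mu$. After $O(j)$ more phases, $\mu<2^{-j}$.

Third, Lemma 1 now shows that every cycle in $F$ whose costs have total size at most $j$ has cost exactly zero. For the analysis, subdivide each arc into as many unit edges as the size of its cost. There are at most $N$ unit edges. By ball growing [2], we can remove $O(N\log N/j)$ of them so that every remaining connected piece has radius at most $j/4$. Let $Y$ be the set of arcs that lose a unit edge. The fundamental cycles of breadth-first trees in the pieces have at most $j$ unit edges, and so have cost zero. They generate all cycles of $F\setminus Y$. By Lemma 10 with $\xi=0$, only $O(\sqrt N\log N)$ phases remain.

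When $\mu(F)=0$, every feasible flow on $F$ is optimal, and Theorem 2 finds a basic one. Its cost is $b\cdot y$, where $y$ makes the forest tight. Each $y_v$ is a prefix sum of signed costs along an Euler tour of the forest. So $b\cdot y$ has the form $\sum_{p<q}a_pa'_q$, where the $a_p$ and $a'_q$ have total size $O(N)$. We evaluate it along a balanced binary tree, keeping $\sum a_p$, $\sum a'_q$ and $\sum_{p<q}a_pa'_q$ over a common denominator for each interval. This takes $\widetilde O(N)$ time. □

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32:804–823, 1985.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

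[4] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. In *STOC*, 2024. arXiv:2311.18295.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[6] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh. From incremental transitive cover to strongly polynomial maximum flow. In *SODA*, 2026. arXiv:2510.20368.

[7] A. V. Goldberg and S. Rao. Beyond the flow decomposition barrier. *Journal of the ACM*, 45:783–797, 1998.

[8] A. Karczmarz, W. Nadara, and M. Sokołowski. Exact shortest paths with rational weights on the word RAM. In *SODA*, 2024.

[9] R. Kyng, S. Meierhans, and M. Probst Gutenberg. A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. In *STOC*, 2024.

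[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[11] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.

[12] J. B. Orlin. Max flows in $O(nm)$ time, or better. In *STOC*, 2013.

[13] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[14] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

[15] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Bit complexity of flow algorithms on rational data

Table 1 concerns networks with $m=O(n)$ whose numerators and denominators have $O(\log n)$ bits. For strongly polynomial algorithms, we charge $\widetilde O(N)$ per operation. For weakly polynomial ones, we clear denominators and substitute in the published bound.

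Table 1: Bit operations on sparse rational networks

| Problem | Due to | Bit operations |
|---|---|---|
| Max flow | Orlin [12] | $\widetilde O(N^3)$ |
| Max flow | Goldberg and Rao [7] | $\widetilde O(N^{5/2})$ |
| Max flow | Chen et al. [5]; van den Brand et al. [3] | $N^{2+o(1)}$ |
| Max flow | Theorem 2 | $N^{1+o(1)}$ |
| Min cost flow | Orlin [11] | $\widetilde O(N^3)$ |
| Min cost flow | Theorem 3 | $N^{3/2+o(1)}$ |

## B Implementing the operations on the weights

We use three deterministic tools, on graphs with $N^{1+o(1)}$ edges and on numbers with polylogarithmically many bits. In the first two, $\alpha_0=N^{o(1)}$ does not depend on the other parameters, and initialization takes $N^{1+o(1)}$ time.

(i) *The min-ratio cycle solver* [4, Section 3]. Each edge has a length $w_e>0$ and a gradient $p_e$. The parameters $q,\Gamma,\varepsilon_0$ are fixed, and each is $N^{\pm o(1)}$. The solver maintains a flow. We may insert an edge, change its length and gradient, or read its flow. A *step* does one of two things:

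- it certifies that $p\cdot z\ge-q\sum_e w_e|z_e|$ for all circulations $z$; or
- it adds to the flow a circulation $z$ with $p\cdot z=-\Gamma$ and $\sum_e w_e|z_e|\le\alpha_0\Gamma/q$.

An edge is reported as soon as its flow has changed by more than $\varepsilon_0/w_e$ since it was last reported or changed. Each operation takes $N^{o(1)}$ amortized time, including the reports.

(ii) *The dynamic vertex sparsifier* [9]. An undirected graph with polynomially bounded lengths undergoes edge insertions and deletions, and terminals are added and removed. With $k$ terminals, the structure maintains a graph with at most $\alpha_0(k+1)$ edges. Distances between terminals in this graph are at least the true distances and at most $\alpha_0$ times them. Each update takes $N^{o(1)}$ time. (Nodes are first split so that degrees are at most 3.)

(iii) *Static min cost flow* [3]. An instance with $m'$ arcs and integer data of absolute value at most $B$ is solved in $m'^{\,1+o(1)}\log^{O(1)}B$ time.

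We let $\alpha$ be a large constant multiple of $\alpha_0^2$, or $\log^2N$ if that is larger. We let $\varepsilon_0=\varepsilon/6$.

*Proof of Lemma 4.* We run two solvers and one sparsifier. The weight of an ordinary arc is the sum of its flows in the two solvers and an explicit offset. We also store an approximation $\bar\varphi_e$. All three structures use length $1/\bar\varphi_e$ for an ordinary arc, and length $w_0=1/(2N\Theta)$ for an abundant arc. To *refresh* an arc is to read its weight, set $\bar\varphi_e:=\varphi_e$, and update all three structures. We refresh every reported arc. So between operations, $|\varphi_e-\bar\varphi_e|\le2\varepsilon_0\bar\varphi_e$.

**The operation *center*.** The first solver has gradient $c_e-1/\bar\varphi_e$ on ordinary arcs and $c_e$ on abundant arcs. Its parameters are $q=\kappa/4$ and $\Gamma=\varepsilon_0q/\alpha_0$. We take steps until it gives a certificate. A step has length at most $\varepsilon_0$, and $s^*\cdot z=c\cdot z$. It therefore changes $\Psi$ by at most $-\Gamma+O(\varepsilon_0^2)\le-\Gamma/2$. Its movement is at most $2\varepsilon_0=(8\alpha_0/\kappa)\Gamma$.

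Before each step, we deal with the refreshed arcs whose weights are out of range.

- If $\bar\varphi_e\ge\Theta$, we declare $e$ abundant and raise its weight to $2\Theta$.
- If $\bar\varphi_e<\varphi_{\min}$, we add $\varphi_{\min}$ to the ordinary arcs of a directed cycle that consists of $e$ and at most two root arcs. This raises $s^*\cdot\varphi$ by at most $9C\varphi_{\min}=0.09$, and raises $\ln\varphi_e$ by at least $0.6$.

Each of these has movement $O(1)$ and decreases $\Psi$ by $\Omega(1)$.

By linear programming duality, the certificate means that there are potentials $y$ with $|s_e-1/\bar\varphi_e|\le q/\bar\varphi_e$ on ordinary arcs and $|s_e|\le qw_0$ on abundant arcs. Then $y-y^*$ varies by at most $Nqw_0$ on each component. Making it constant on each component makes the abundant arcs tight, and changes the other slacks by at most $q/\Theta$. So the weights are centered.

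**The operation *estimate*.** We collect the demand of each component at one of its nodes, and make these nodes terminals. We then route the demand at minimum length in the sparsifier, using (iii), and return twice that length. A simple path between different components has length at least $1/\Theta$, and its abundant arcs contribute at most $Nw_0=1/(2\Theta)$. So the result lies between $\mathrm{opt}(d)$ and $O(\alpha_0)\,\mathrm{opt}(d)$. When we need the estimate of a multiple of $d$ for the same weights, we scale this routing.

**The operation *push*.** With dynamic trees [13], we decompose the routing in the sparsifier into $O(\alpha_0k)$ paths. Each path gives two terminals, an amount $a$, and an upper bound $D$ on their distance. We have $\sum aD\le L$.

The second solver has zero gradients, $q=1$, and $\Gamma=\varepsilon/(\alpha^3Q)$. For each path, let $t=\lceil3aD/\Gamma\rceil$. Insert a temporary return edge between its terminals, with length $w_0$ and gradient $-t\Gamma/a\le-3D$. The solver cannot give a certificate, and each step sends exactly $a/t$ units between the terminals. After $t$ steps we retire the temporary edge, by giving it gradient 0 and length $2^{\log^2N}$. We postpone all refreshes until every path has been handled.

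This takes $N^{o(1)}L$ steps. It produces a vector $z$ that routes $d$ and has length

$$O(\alpha_0)\sum(aD+\Gamma)=O(\alpha_0L).$$

Call an ordinary arc *overloaded* if its new weight differs from $\bar\varphi_e$ by more than $3\varepsilon_0\bar\varphi_e$. Such an arc has been reported, and it has $|z_e|\ge\varepsilon_0\bar\varphi_e$. There are thus $O(\alpha_0L/\varepsilon)$ overloaded arcs. We reset their weights to $\bar\varphi_e$ by changing their offsets, and then refresh all reported arcs.

Let $g$ be the net change in the weights. Then $|g_e|\le5\varepsilon_0\bar\varphi_e\le\varepsilon\varphi_e$ and $|g_e|\le2|z_e|$. Let $d'$ be the demand of $z-g$ on the overloaded arcs. For this purpose, the part of $z-g$ that we can read is the amount removed by the reset, and this is all of it. The vectors $g$ and $d'$ have the stated properties. □

**Precision.** The data structures work in fixed-point arithmetic with polylogarithmically many bits [4], and we do the same in Sections 4 and 5. Lengths are rounded to powers of two for the sparsifier, and amounts below $2^{-\log^2N}$ are dropped. We choose the precision so that each rounding error, and each amount that crosses a retired edge, is at most $N^{O(1)}2^{-\log^2N}$. The number of steps and all coefficients in the analysis are polynomially bounded. So these errors change the inequalities of Section 5 by less than $1/N$ in total. They are absorbed by the additive term $\kappa$ in (3), which exceeds what (3) itself needs. No rounding error reaches the output, which is determined by the set of abundant arcs and the exact input.
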